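\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\F}{\mathcal{F}}

\title{Slack vs.\ Machines in Deterministic Unweighted\\ Throughput Scheduling with Revoking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{preemption-revoke} model, an aborted job can never be run again. By nesting jobs inside one another, He~\cite{He} showed that no deterministic algorithm for unweighted throughput on one machine has a constant competitive ratio, and asked which restrictions on the input restore one. We answer this for every restriction on the processing time and slack of individual jobs. To each set $\F$ of allowed pairs, known to the algorithm, we attach an explicit \emph{nesting depth} $\nu$. On $m$ identical machines the optimal deterministic ratio lies between $1/(139\nu)$ and $m/\nu$. Thus on one machine, nesting is the best possible adversary for every $\F$, up to an absolute constant.

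We then show that both ends of this range are attained, up to constants, for every $m$. The optimal deterministic ratio is $\Theta(\min\{1,m/\log\Delta\})$ for processing times in a known range $[1,\Delta]$, and $\Theta(\min\{1,m/k\})$ for at most $k$ distinct processing times. However, if processing times may exceed $k$ suitable values by a factor of up to $1+\varepsilon$, the ratio falls to $\Theta(1/k)$. This holds for every $0<\varepsilon\le1$, with values that depend on $m$ and $\varepsilon$.
\end{abstract}

\section{Introduction}

In online throughput scheduling, jobs arrive over time and we want to finish as many as possible by their deadlines. A job has a release time $r$, a processing time (or length) $p$, and a slack $s$, and it may start at any time in $[r,r+s]$. In the preemption-revoke model the scheduler may abort a running job, but that job is then lost.

Slack is what makes this model hard. Without slack, a greedy online algorithm is optimal~\cite{FN}. With slack, the algorithm has to choose a start time, and the adversary can place the rest of the input inside the chosen execution interval. He~\cite{He} repeated this step with jobs satisfying $s\ge 2p$ to rule out a constant deterministic ratio on one machine. That paper asks which restrictions admit a constant ratio, and mentions $s<2p$, unit slack in discrete time, and $k$ distinct lengths. We determine how far its lower bound extends in two directions: to other restrictions on the jobs, and to several machines.

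\subsection{Related Work}

Faigle and Nawijn~\cite{FN} gave an optimal online algorithm with revoking for unweighted jobs of zero slack on any number of identical machines.

In the preemption-restart model, Hoogeveen et al.~\cite{HPW} proved that the optimal deterministic ratio on one machine is $1/2$, and Zheng et al.~\cite{Zheng} obtained the ratio $1/2$ on $m$ machines. Zhou and Li~\cite{ZL} studied restarts on one machine when all jobs have the same slack.

In the preemption-resume model, Baruah et al.~\cite{BHS} ruled out a constant deterministic ratio on one machine. Kalyanasundaram and Pruhs~\cite{KP} obtained a constant ratio with randomization. Moseley et al.~\cite{MPSZ} obtained one deterministically for every $m\ge2$.

Without preemption, Saha~\cite{Saha} used nested jobs to prove a logarithmic lower bound, in the ratio of processing times, for online machine minimization.

Closest to our work is that of Borodin, He and Mottu~\cite{BHM}. They proved that with revoking, one machine and at most $k$ distinct lengths, the optimal deterministic ratio is exactly $1/(k+1)$. Their guarantee does not cover a continuum of lengths, even within $[1,2]$, and does not use restrictions on the slack. We know of no earlier tight bounds in the revoke model on several machines for unweighted jobs with slack and unequal lengths.

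\subsection{Our Contribution}

Call $(p,s)$ the \emph{type} of a job. A \emph{chain} is a sequence of types $(p_1,s_1),\dots,(p_k,s_k)$ with
\begin{equation}\label{eq:chain}
p_{i+1}+s_{i+1}\le \tfrac14\min\{p_i,s_i\}\qquad (1\le i<k).
\end{equation}
The \emph{nesting depth} $\nu(\F)\in\{1,2,\dots,\infty\}$ of a nonempty set $\F$ of types is the supremum of the lengths of its chains. Table~\ref{tab:results} lists our results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Instances} & \textbf{Optimal ratio} & \textbf{Where}\\
\midrule
Types in any set $\F$ of depth $\nu$ & between $\frac1{139\nu}$ and $\frac m\nu$ & Theorems~\ref{thm:chain}, \ref{thm:depth}\\
Lengths in $[1,\Delta]$, $\Delta\ge2$ & $\Theta(\min\{1,m/\log\Delta\})$ & Theorem~\ref{thm:delta}\\
Discrete time, slack at most $H$, $H\ge2$ & $\Theta(\min\{1,m/\log H\})$ & Corollary~\ref{cor:discrete}\\
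At most $k$ distinct lengths & $\Theta(\min\{1,m/k\})$ & Theorem~\ref{thm:lengths}\\
Lengths within $1+\varepsilon$ of $k$ suitable values & $\Theta(1/k)$ & Theorem~\ref{thm:near}\\
\bottomrule
\end{tabular}
\caption{Optimal deterministic ratios on $m$ machines. Hidden constants are absolute. The algorithm knows $\F$, $\Delta$ or $H$. In the last row it knows the $k$ values, which depend on $m$ and $\varepsilon$.}
\label{tab:results}
\end{table}

By the first row, a fixed number of machines admits a constant ratio if and only if the depth is finite. In particular, the restriction $s<2p$ does not help, and neither does a second machine. Unit slack in discrete time does help: the ratio is then at least $1/2$ (Corollary~\ref{cor:discrete}).

The last two rows show that the gap of order $m$ in the first row cannot be closed in terms of depth. With $k$ exact lengths, $k$ machines give a constant ratio. An arbitrarily small relative perturbation of the lengths removes this gain.

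The warm-up lower bound adapts the nesting idea of~\cite{He,Saha}. Our algorithms first choose start times and then apply the greedy rule of~\cite{FN}. The main work is to choose start times deterministically so that no small set of time points destroys too many jobs. Other standard tools are credited where they are used. We optimize neither the constants nor the running times.

\section{Preliminaries}

\subsection{Problem Definition}
There are $m\ge1$ identical machines. An instance is a finite set of jobs $J_j=(r_j,p_j,s_j)$ with $r_j\ge0$, $p_j>0$ and $s_j\ge0$. The latest start of $J_j$ is $\ell_j=r_j+s_j$, its deadline is $d_j=\ell_j+p_j$, and its window is $[r_j,d_j)$. It is completed if one machine runs it throughout $[a,a+p_j)$ for some $a\in[r_j,\ell_j]$. We call $[r_j,r_j+p_j)$ its \emph{earliest position} and $[\ell_j,d_j)$ its \emph{latest position}.

\subsection{The Preemption-Revoke Model}
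A job is revealed at its release time, before the algorithm makes its decisions at that time. Each job may be started at most once, and a running job may be aborted at any moment. Time is continuous except in Corollary~\ref{cor:discrete}.

\subsection{Notation and Convention on Competitive Ratios}
We write $\ALG$ for a deterministic online algorithm and $\OPT$ for a fixed optimal non-preemptive schedule on the same $m$ machines. The same symbols denote their numbers of completed jobs. An algorithm has ratio $\rho\le1$ if $\ALG\ge\rho\cdot\OPT$ on all instances under consideration. Let $\rho_m(\F)$ be the supremum of the achievable ratios when all types lie in $\F$.

As in~\cite{He}, ``lower bound'' means an impossibility result. Our constructions can be repeated in disjoint periods of time, so allowing an additive constant does not affect them. Logarithms have base~2, and a power of two may have a negative exponent.

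\subsection{Notation Summary}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\ell_j$, $d_j$ & Latest start and deadline of $J_j$\\
$\nu$ & Nesting depth of $\F$\\
$T$, $L$ & The \emph{tight} jobs ($s_j\le7p_j$) and the \emph{loose} jobs ($s_j>7p_j$)\\
$I_j$ & Interval in which the algorithm plans to run $J_j$\\
$X$, $q$ & A finite set of time points, and its size\\
$N$ & Number of \emph{safe} jobs, meaning those with $I_j\cap X=\emptyset$\\
$N_A$, $\OPT_A$ & Numbers of jobs in a set $A$ that are safe, or completed by $\OPT$\\
\bottomrule
\end{tabular}
\end{center}

\section{A Warm-Up Lower Bound}

We begin by showing that nesting works with any positive slack and on any number of machines.

\begin{theorem}\label{thm:chain}
Suppose $\F$ contains a chain of length $k$. For every deterministic algorithm on $m$ machines there are $k$ jobs with types in $\F$ such that $\ALG\le m$, while all $k$ jobs fit on one machine. Hence $\rho_m(\F)\le m/\nu(\F)$, and $\rho_m(\F)=0$ if the depth is infinite.
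\end{theorem}

An interval $Z$ \emph{traps} a job if, whatever happens later, $\ALG$ can complete the job only by running it throughout $Z$. The algorithm completes at most $m$ jobs trapped by the same nonempty interval.

\begin{lemma}\label{lem:trap}
Let $J=(r,p,s)$ be a job with $\mu:=\min\{p,s\}>0$. The adversary can choose an interval $Z$ of length $\mu/4$ in the window of $J$, before $Z$ begins, such that $Z$ traps $J$ and the earliest or the latest position of $J$ is disjoint from $Z$.
\end{lemma}

\begin{proof}
Let $\ell=r+s$ and $d=\ell+p$.

\medskip\noindent\textbf{Case 1 ($\ALG$ starts $J$ at a time $a<\ell-\mu/2$).}
Take $Z=[a+\mu/4,a+\mu/2)$. It lies in $[a,a+p)$ and ends before $\ell$.

\medskip\noindent\textbf{Case 2 ($\ALG$ does not start $J$ before $\ell-\mu/2$).}
Take $Z=[d-3\mu/4,d-\mu/2)$. It begins after both $\ell=d-p$ and $r+p=d-s$. So it misses the earliest position, and it lies in $[a,a+p)$ for every $a\in[\ell-\mu/2,\ell]$.
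\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Assume $k\ge2$, and give $J_i$ the $i$th type of the chain. Release $J_1$ at time $0$. For $i<k$, apply Lemma~\ref{lem:trap} to $J_i$ to obtain $Z_i$, and release $J_{i+1}$ at the left end of $Z_i$. By~\eqref{eq:chain}, the window of $J_{i+1}$ lies in $Z_i$.

\emph{Bounding $\ALG$.} The interval $Z_{k-1}$ traps $J_1,\dots,J_{k-1}$ and contains the window of $J_k$. So all completed jobs run at a common moment, and $\ALG\le m$.

\emph{Bounding $\OPT$.} For $i<k$, run $J_i$ in a position disjoint from $Z_i$, which contains all later windows. Run $J_k$ at its release. This needs only one machine.
\end{proof}

\section{No Stronger Lower Bound on One Machine}\label{sec:depth}

\begin{theorem}\label{thm:depth}
If $\F$ has finite depth $\nu$, then $\rho_m(\F)\ge 1/(139\nu)$ for every $m\ge1$. In particular, $\rho_1(\F)=\Theta(1/\nu)$.
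\end{theorem}

All our algorithms have two parts. A \emph{plan} assigns to each job an interval $I_j=[a_j,a_j+p_j)$ with $a_j\in[r_j,\ell_j]$, and fixes it online no later than time $a_j$. The \emph{selection rule}, taken from~\cite{FN}, adds $J_j$ to the running jobs at time $a_j$. If there are now $m+1$ of them, it discards one whose interval ends last, possibly $J_j$ itself. At equal times, completions are handled first, and additions are handled one by one.

The first lemma is a dual form of the optimality of this rule. We include a proof for completeness.

\begin{lemma}\label{lem:select}
For every plan and instance there is a finite set $X$ such that $\ALG\ge N+mq$, where $q=|X|$ and $N$ is the number of jobs with $I_j\cap X=\emptyset$.
\end{lemma}

\begin{proof}
Put $x_0=\infty$. Among the discarded jobs whose intervals end by $x_{i-1}$, let $D_i$ be the one discarded last, and let $x_i<x_{i-1}$ be the time at which it was discarded. Stop when there is no such job, and let $X=\{x_1,\dots,x_q\}$.

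The $m$ jobs kept when $D_i$ was discarded have intervals that contain $x_i$ and end in $(x_i,x_{i-1}]$. By the choice of $D_i$, none of them is discarded later. This gives $mq$ distinct completed jobs whose intervals meet $X$.

Now let $D$ be any discarded job, and take the largest $i$ such that its interval ends by $x_{i-1}$. Then $D_i$ exists, and $D$ was discarded no later than $x_i$. Its interval therefore starts by $x_i$ and ends after $x_i$. So every job whose interval misses $X$ is completed as well.
\end{proof}

It therefore suffices to find a plan such that, for some $C\ge4m$,
\begin{equation}\label{eq:goal}
\OPT\le 4N+Cq\qquad\text{for every finite set }X.
\end{equation}
The resulting algorithm has ratio at least $m/C$. We plan loose and tight jobs separately.

\subsection{Loose Jobs}

A power of two $\tau$ is a \emph{scale} for the type $(p,s)$ if $2p\le\tau\le(p+s)/2$. For a loose type, the least power of two that is at least $2p$ is a scale, since it is less than $4p<(p+s)/2$.

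\begin{lemma}\label{lem:loose}
Suppose each loose job is given one of its scales at its release, and at most $b$ distinct scales are used. There is a plan for the loose jobs such that, for every finite $X$,
\[
\OPT_L\le 4N_L+(48m+8b)q .
\]
\end{lemma}

The coefficient of $b$ does not depend on $m$, which will matter in Section~\ref{sec:machines}. The plan combines the average-rate idea of Yao et al.~\cite{YDS} with a wrap-around layout like McNaughton's~\cite{McN}.

\begin{proof}
For a power of two $\lambda$, a \emph{$\lambda$-cell} is an interval $[i\lambda,(i+1)\lambda)$ with $i\ge0$ an integer. The \emph{size} $\lambda_j$ of $J_j$ is $p_j$ rounded up to a power of two.

Each scale $\tau$ is planned separately, and we call its $\tau$-cells \emph{slots}. For a job of scale $\tau$, let $W_j$ be the union of the slots contained in its window. By the definition of a scale, $\lambda_j\le\tau/2$ and $W_j\neq\emptyset$. The window has length at most $|W_j|+2\tau\le3|W_j|$.

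\medskip\noindent\textbf{Step 1 (assigning jobs to slots).}
Consider the jobs of scale $\tau$ and size $\lambda$. When a slot $S$ begins, all such jobs with $S\subseteq W_j$ have been released. Let $f_{S,\lambda}$ be the sum of $\tau/|W_j|$ over all of them, whether already assigned or not. Among the unassigned ones, assign to $S$ the $\lceil f_{S,\lambda}\rceil$ jobs whose $W_j$ end first, or all of them if there are fewer.

We claim that every job is assigned. Suppose $J_j$ is not, and let $t$ be the right end of $W_j$. Call a slot $S$ \emph{full} if it receives $\lceil f_{S,\lambda}\rceil$ jobs of size $\lambda$, all with $W_i$ ending by $t$. Every slot of $W_j$ is full. Let $R$ be the longest run of full slots ending at $t$. Each job $J_i$ of size $\lambda$ assigned in $R$ has $W_i\subseteq R$, since otherwise it was passed over in the slot just before $R$, which would then be full. Counting $J_j$ too, more than $\sum_{S\subseteq R}f_{S,\lambda}$ jobs of this scale and size have $W_i\subseteq R$. But each of them contributes $1$ to this sum, a contradiction.

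\medskip\noindent\textbf{Step 2 (placing jobs in a slot).}
List all jobs assigned to $S$ by nonincreasing size. Plan each to start at the offset in $S$ equal to the total size of its predecessors, modulo $\tau$. This offset is a multiple of the job's own size, so $I_j$ lies in a single $\lambda_j$-cell of $S$. If $S$ is viewed as a circle, these cells are laid end to end around it.

\medskip\noindent\textbf{Step 3 (counting unsafe jobs).}
Fix $X$. Let $h_j$ be the fraction of the $\lambda_j$-cells of $W_j$ that meet $X$. For a slot $S$, let $q_S=|X\cap S|$, let $n_{S,\lambda}\le f_{S,\lambda}+1$ be the number of jobs of size $\lambda$ assigned to $S$, and let $c_{S,\lambda}\le q_S$ be the number of $\lambda$-cells of $S$ that meet $X$.

Charge each unsafe job of $S$ to the leftmost point of $X$ in its cell. For $x\in X\cap S$, let $\Lambda_x$ be the set of sizes $\lambda\le\tau/2$ for which $x$ is the leftmost point of $X$ in its $\lambda$-cell. This set is closed under passing to smaller sizes. The jobs with sizes in $\Lambda_x$ are therefore consecutive in the list, and their cells cover $x$ at most $1+\sum_{\lambda\in\Lambda_x}n_{S,\lambda}\lambda/\tau$ times. Each $\lambda$ belongs to exactly $c_{S,\lambda}$ of the sets $\Lambda_x$. Since $\sum_{\lambda\le\tau/2}\lambda/\tau=1$, the number of unsafe jobs of $S$ is at most
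\[
q_S+\sum_{\lambda\le\tau/2}(f_{S,\lambda}+1)\,c_{S,\lambda}\frac\lambda\tau
\;\le\;2q_S+\sum_{\lambda\le\tau/2}f_{S,\lambda}\,c_{S,\lambda}\frac\lambda\tau .
\]
Sum over all slots of all scales. The first terms add up to at most $2bq$. Job $J_j$ contributes $\sum_{S\subseteq W_j}c_{S,\lambda_j}\lambda_j/|W_j|=h_j$ to the second terms. Hence $N_L\ge\sum_{J_j\in L}(1-h_j)-2bq$, and at most $4N_L+8bq$ loose jobs have $h_j\le3/4$.

\medskip\noindent\textbf{Step 4 (the remaining jobs).}
Call a loose job \emph{crowded} if $h_j>3/4$. We show that $\OPT$ completes at most $48mq$ crowded jobs, over all scales together.

Call a cell \emph{split} if both of its halves meet $X$. A split cell is the smallest cell containing some two consecutive points of $X$, so there are at most $q$ split cells in total. Let $t_\lambda$ be the number of split $2\lambda$-cells, and let $U_\lambda$ be their union.

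Let $J_j$ be a crowded job of size $\lambda$. The set $W_j$ is a union of $2\lambda$-cells, and more than half of them are split. So $U_\lambda$ covers at least a sixth of the window of $J_j$. From the windows of all such jobs, choose a minimal subfamily with the same union. It covers no point more than twice, so the union has measure at most $12|U_\lambda|=24\lambda t_\lambda$. Each of these jobs is longer than $\lambda/2$, so $\OPT$ completes at most $48mt_\lambda$ of them. Summing over $\lambda$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:scales}
If $\F$ has finite depth $\nu$, some set of at most $6\nu$ powers of two contains a scale for every loose type in $\F$.
\end{lemma}

\begin{proof}
The exponents of the scales of a loose type $(p,s)$ form a nonempty finite interval $K$ of integers, with $2^{\min K}<4p$ and $2^{\max K}>(p+s)/4$. Let $K_1,\dots,K_b$ be pairwise disjoint such intervals, from left to right, belonging to types $(p_i,s_i)\in\F$. Then $\min K_{i+6}\ge\max K_i+6$, so $4p_{i+6}>16(p_i+s_i)$. As $p_{i+6}<s_{i+6}$, taking every sixth type from right to left gives a chain. Hence $b\le6\nu$.

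In particular, the right ends of all the intervals are bounded below, since otherwise infinitely many would be pairwise disjoint. Pick the least right end, delete the intervals containing it, and repeat. The intervals whose ends are picked are pairwise disjoint, so at most $6\nu$ exponents are picked.
\end{proof}

\subsection{Tight Jobs}

\begin{lemma}\label{lem:late}
Let $\F$ have finite depth $\nu$, and plan every tight job in its latest position. Then $\OPT_T\le N_T+43\nu mq$ for every finite $X$.
\end{lemma}

\begin{proof}
Fix $x\in X$ and one machine. Let $J_1,\dots,J_n$ be the tight jobs with $x\in[\ell_i,d_i)$ that $\OPT$ runs on this machine, in order of execution. It suffices to show $n\le43\nu$.

Put $P_i=p_i+\dots+p_{n-1}$, with $P_n=0$. Since $J_n$ starts by $\ell_n\le x$, each $J_i$ with $i<n$ finishes by $x-P_{i+1}$. It cannot finish before $d_i-s_i>x-s_i$, so $s_i>P_{i+1}$. Tightness now gives
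\[
\min\{p_i,s_i\}>\tfrac17P_{i+1}\qquad\text{and}\qquad P_i>\tfrac87P_{i+1}.
\]
Note that $(8/7)^{41}>224$. For $h=i+42\le n-1$ we obtain
\[
p_h+s_h\le8P_h\le\tfrac8{224}P_{i+1}<\tfrac14\min\{p_i,s_i\}.
\]
So the types of $J_1,J_{43},J_{85},\dots$ among the first $n-1$ jobs form a chain, and $n\le42\nu+1\le43\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Plan the loose jobs by Lemma~\ref{lem:loose}, with the scales of Lemma~\ref{lem:scales}, and the tight jobs by Lemma~\ref{lem:late}. Then~\eqref{eq:goal} holds with $C=48m+48\nu+43\nu m\le139\nu m$.
\end{proof}

The depth is usually easy to compute, as the following examples show.

\begin{corollary}\label{cor:examples}
For deterministic algorithms on one machine, the following hold.
\begin{itemize}
\item[(a)] For any fixed $\varepsilon>0$, no constant ratio is possible for jobs with $s=\varepsilon p$ and arbitrary lengths.
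\item[(b)] If the slacks come from a known set of $k$ values, the ratio $1/(139k)$ is achievable for arbitrary lengths. For the values $1,8,\dots,8^{k-1}$, no ratio above $1/k$ is achievable.
\item[(c)] For $2\le p\le\Delta$ and $\Delta\to\infty$, the optimal ratio is $\Theta(1/\log\log\Delta)$ if $s=\sqrt p$, and $\Theta(1/\log^*\Delta)$ if $s=\log p$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), lengths that decrease fast enough give arbitrarily long chains. In (b), slacks strictly decrease along a chain, and the types $(8^i,8^i)$ in decreasing order form a chain. In (c), all types have $s\le p$. The successor of $(p,s)$ in a chain must have length at most $s$, and it may have length $s/8$ whenever $s/8\ge2$. So the depths are $\Theta(\log\log\Delta)$ and $\Theta(\log^*\Delta)$, respectively.
\end{proof}

\section{How Far More Machines Help}\label{sec:machines}

Lemma~\ref{lem:late} allows each point of $X$ to destroy about $m$ jobs at every level of nesting. For two natural classes we now give plans that lose only a constant number per level, plus $O(m)$ overall, and thus match Theorem~\ref{thm:chain}. A \emph{gap} of a finite set of points is a connected component of its complement in $\mathbb R$.

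\subsection{A Bounded Range of Lengths}

\begin{theorem}\label{thm:delta}
Let $\Delta\ge2$, and let $\F$ consist of all types with $1\le p\le\Delta$. For every $m\ge1$,
\[
\frac{m}{66m+18\log\Delta+76}\;\le\;\rho_m(\F)\;\le\;\frac{3m}{\log\Delta}.
\]
\end{theorem}

Thus $\Theta(\log\Delta)$ machines are necessary and sufficient for a constant ratio. We first show that two positions per tight job are enough.

\begin{lemma}\label{lem:two}
For every finite set $Y$, $\OPT$ completes at most $9m|Y|$ tight jobs whose earliest and latest positions both meet $Y$.
\end{lemma}

\begin{proof}
At most $m|Y|$ execution intervals of $\OPT$ meet $Y$. Consider any other job as in the statement. Its window contains a point of $Y$ before its execution interval and another after it. So it runs in a gap of $Y$ of length at most $p_j+s_j\le8p_j$. One machine runs at most $8$ such jobs in each bounded gap.
\end{proof}

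We choose between the two positions by an exponential potential. This is the method of pessimistic estimators~\cite{Rag}, applied online as in~\cite{AAABN}.

\begin{lemma}\label{lem:potential}
If all lengths lie in $[1,\Delta]$, there is a plan for the tight jobs such that, for every finite $X$,
\[
\OPT_T\le\tfrac52N_T+(18m+10\log\Delta+60)q.
\]
\end{lemma}

\begin{proof}
Block $i$ consists of the tight jobs released in $[8\Delta i,8\Delta(i+1))$. Their windows lie in $[8\Delta i,8\Delta(i+2))$. Let $B_i$ be the set of integers in the latter interval. Then $|B_i|\le M:=17\Delta$, and each integer lies in at most two sets $B_i$.

For $Y\subseteq B_i$, consider the jobs of block $i$ planned so far. Let $g_i(Y)$ count those whose earliest or latest position misses $Y$, and let $n_i(Y)$ count those whose planned interval misses $Y$. Define
\[
\Phi_i=\sum_{Y\subseteq B_i}M^{-|Y|}\Bigl(\frac43\Bigr)^{g_i(Y)}2^{-n_i(Y)} .
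\]
When a job of block $i$ is released, plan it in its earliest or latest position, whichever gives the smaller value of $\Phi_i$.

This never increases $\Phi_i$. If both positions meet $Y$, the term of $Y$ is unchanged. Otherwise, averaged over the two choices, it is multiplied by at most $\frac43\cdot\frac12(\frac12+1)=1$. Initially $\Phi_i=(1+1/M)^{|B_i|}\le e$, so every term stays at most $e$. Taking logarithms and using $\log\frac43>\frac25$, we get for nonempty $Y$
\begin{equation}\label{eq:pot}
g_i(Y)\le\tfrac52\bigl(n_i(Y)+|Y|\log(eM)\bigr).
\end{equation}
This also holds for $Y=\emptyset$, because then $g_i(Y)=n_i(Y)$.

Given $X$, let $X'=\{\lfloor x\rfloor,\lfloor x\rfloor+1:x\in X\}$. A half-open interval of length at least $1$ that meets $X$ also meets $X'$. So every job whose planned interval misses $X'$ is safe. Sum~\eqref{eq:pot} over all blocks with $Y=X'\cap B_i$. These sets have total size at most $4q$, and $\log(eM)\le\log\Delta+6$. Hence at most $\frac52N_T+10q(\log\Delta+6)$ tight jobs have an earliest or latest position that misses $X'$. By Lemma~\ref{lem:two}, $\OPT$ completes at most $18mq$ other tight jobs.
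\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Give each loose job its least scale, so that $b\le\log\Delta+2$. Lemmas~\ref{lem:loose} and~\ref{lem:potential} give~\eqref{eq:goal} with $C=66m+18\log\Delta+76$. Conversely, the types $(8^i,8^i)$ for $i=\lfloor\log_8\Delta\rfloor,\dots,0$ form a chain of length more than $\frac13\log\Delta$, and Theorem~\ref{thm:chain} applies.
\end{proof}

\begin{corollary}\label{cor:discrete}
Suppose all job parameters and start times are integers, and every slack is at most a known integer $H$. Lengths may be arbitrarily large. On $m$ machines, the optimal deterministic ratio is at least $1/2$ for $H=1$, and is $\Theta(\min\{1,m/\log H\})$ for $H\ge2$.
\end{corollary}

\begin{proof}
Let $A$ be the set of jobs with $p_j\ge H$, and plan them in their latest positions. If such a position contains $x$, then every feasible execution interval of the job meets $[x-H,x]$, and hence contains $x-H$ or $x$. Thus $\OPT_A\le N_A+2mq$. For $H=1$ all jobs lie in $A$, and Lemma~\ref{lem:select} gives the ratio $1/2$.

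For $H\ge2$, plan the other jobs as in Theorem~\ref{thm:delta} with $\Delta=H$. All planned starts are integers, and~\eqref{eq:goal} holds with $C=68m+18\log H+76$. For the lower bound, use the chain of types $(8^i,8^i)$ with $1\le8^i\le H$. Lemma~\ref{lem:trap} is applied only with $\mu$ divisible by $8$, so all release times are integers.
\end{proof}

\subsection{Few Distinct Lengths}

The next theorem extends the result of~\cite{BHM} to all $m$, up to constant factors. The lengths may be arbitrarily far apart, so Lemma~\ref{lem:potential} is of no use here.

\begin{theorem}\label{thm:lengths}
On $m$ machines and instances with at most $k$ distinct lengths, a deterministic algorithm achieves the ratio $m/(64m+9k)$ without knowing the lengths or $k$. No deterministic algorithm achieves a ratio above $m/k$.
\end{theorem}

\begin{lemma}\label{lem:pair}
With at most $k$ distinct lengths, there is a plan for the tight jobs such that $\OPT_T\le2N_T+(16m+k)q$ for every finite $X$.
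\end{lemma}

\begin{proof}
For each length we keep at most one \emph{waiting} job. Handle the tight jobs released at time $t$ one by one. If no job of the same length is waiting, the new job waits. Otherwise the two become \emph{partners} and neither waits any longer. The one with the smaller latest start is planned to start at $t$, with ties broken arbitrarily. The other is planned at its own latest start. After the releases at $t$, a waiting job whose latest start is $t$ stops waiting and is planned to start at $t$.

At most $mq$ execution intervals of $\OPT$ meet $X$. At most $15mq$ others lie in a gap of $X$ that is at most $15$ times as long as the interval. Let $J_j$ be any remaining tight job of $\OPT$, of length $p$. It runs in a possibly unbounded gap $(x,y)$ of length more than $15p$. In particular,
\[
\ell_j>x\qquad\text{and}\qquad r_j\le y-p .
\]
Let $V$ be the union of the windows of $J_j$ and its partner, if it has one. Jobs that become partners at time $t$ have windows that contain $t$ and lie in $[t-7p,t+8p)$. So $V$ is an interval of length at most $15p$ that meets $(x,y)$. It cannot contain both ends of the gap.

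\medskip\noindent\textbf{Case 1 ($V\subset(-\infty,y)$).}
Either $J_j$ or its partner is planned to start at time $\ell_j$ or later. That job is safe.

\medskip\noindent\textbf{Case 2 ($y\in V$, and so $V\subset(x,\infty)$).}
Consider the moment when all events at time $y-p$ have been handled. If $J_j$ is not waiting then, it or its partner is planned to start by $y-p$, and that job is safe. Otherwise $J_j$ is the only waiting job of length $p$, so it is determined by $y$ and $p$. There are at most $kq$ such jobs.

\medskip
A safe job is used at most twice, for itself and for its partner. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lengths}]
Give each loose job its least scale, so that $b\le k$. Lemmas~\ref{lem:loose} and~\ref{lem:pair} give~\eqref{eq:goal} with $C=64m+9k$. The lower bound is Theorem~\ref{thm:chain}, applied to any chain of length $k$.
\end{proof}

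\section{A Stronger Lower Bound for Nearly Equal Lengths}

One might now expect the optimal ratio to be $\Theta(\min\{1,m/\nu\})$ for every $\F$. We show that this is false, and that Theorem~\ref{thm:depth} is tight up to its constant for every $m$ and $\nu$.

\begin{theorem}\label{thm:near}
Let $k,m\ge1$ and $0<\varepsilon\le1$. Put $\eta=\varepsilon(8m)^{-m}/8$, and let $\F$ consist of all types with
\[
p\in\bigcup_{i=0}^{k-1}\bigl[\eta^i,(1+\varepsilon)\eta^i\bigr]\qquad\text{and}\qquad s\le\varepsilon p .
\]
Then $\nu(\F)=k$. For every deterministic algorithm on $m$ machines there is an instance with types in $\F$ on which $\ALG\le m$ and $\OPT\ge km$. Hence $1/(139k)\le\rho_m(\F)\le1/k$.
\end{theorem}

Releasing $m$ copies of each job of a chain would not work, because the algorithm can run half of them early and half late. Instead, the adversary forces either $m$ late starts in a row, or one early start in each of $m$ phases. The same dichotomy underlies the tree hypergraph of Pach, Tardos and T\'oth~\cite{PTT}. The small differences in length ensure that all other released jobs are trapped too.

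\begin{lemma}\label{lem:gadget}
The adversary can release at most $m^2$ jobs, with lengths in $[1,1+\varepsilon]$, slacks at most $\varepsilon$ and windows in $[0,2)$, and choose an interval $Z\subset[0,2)$ of length at least $2\eta$, such that:
\begin{itemize}
\item[(i)] the jobs and $Z$ are determined by the behavior of $\ALG$ before $Z$ begins;
\item[(ii)] $Z$ traps all of these jobs;
\item[(iii)] $m$ of these jobs have feasible execution intervals disjoint from $Z$.
\end{itemize}
This holds regardless of which other jobs are present.
\end{lemma}

\begin{proof}
Put $\sigma_i=\varepsilon(8m)^{-i}$ for $0\le i\le m$, and $y_i=1+\varepsilon/2+2\sigma_i$ for $1\le i\le m$. Note that $\sigma_m/4=2\eta$.

There are up to $m$ phases, and the first begins at time $0$. Phase $i$ consists of \emph{trials}, the first of which takes place when the phase begins. A trial at time $t$ releases the job
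\[
(t,\;y_i-t,\;\sigma_i),
\]
whose earliest position ends at $y_i$. If $\ALG$ starts this job before $t+\sigma_i/2$, we call it \emph{prompt}. The phase then ends at time $t_i:=t+\sigma_i/2$, and the next phase begins at $t_i$. Otherwise the next trial of phase $i$ takes place at $t+\sigma_i$. We stop when some phase has had $m$ trials without a prompt job, or when phase $m$ ends with a prompt job.

Phase $i$ lasts at most $m\sigma_i$. So for $0\le i\le m$, the phases after phase $i$ last at most
\begin{equation}\label{eq:duration}
m\sum_{h>i}\sigma_h\le\frac{m\sigma_i}{8m-1}\le\frac{\sigma_i}7
\end{equation}
in total. Taking $i=0$ shows that all release times and latest starts are at most $\varepsilon/7$. Since $\sigma_i\le\varepsilon/8$ for $i\ge1$, all lengths lie in $[1,1+\varepsilon]$ and all deadlines are less than $2$. Every feasible execution interval begins by time $1/7$ and ends after time $1$.

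\medskip\noindent\textbf{Case 1 (phase $i$ has $m$ trials and no prompt job).}
Take $Z=[y_i,y_i+\sigma_i/2)$. A job of phase $i$ that $\ALG$ completes is delayed by at least $\sigma_i/2$, so it ends at $y_i+\sigma_i/2$ or later. A job of an earlier phase cannot end before $y_{i-1}\ge y_i+\sigma_i$. Hence $Z$ traps all jobs. The earliest positions of the $m$ jobs of phase $i$ end at $y_i$ and are disjoint from $Z$.

\medskip\noindent\textbf{Case 2 (each of the $m$ phases has a prompt job).}
Take $Z=[t_m,t_m+\sigma_m/4)$, which ends before time $1$. Every prompt job was started before $t_m$. The latest start of any other job is the time of the next trial, which is also before $t_m$. Hence $Z$ traps all jobs. By~\eqref{eq:duration}, the prompt job of phase $i$ has latest start
\[
t_i+\frac{\sigma_i}2\;\ge\;t_m-\frac{\sigma_i}7+\frac{\sigma_i}2\;>\;t_m+\frac{\sigma_m}4 .
\]
So the latest positions of the $m$ prompt jobs are disjoint from $Z$.

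\medskip
In both cases the adversary has used only decisions that $\ALG$ made before $Z$ begins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Lengths drop by a factor of at least $4$ along a chain, so a chain uses each of the $k$ ranges at most once. The types $(\eta^i,\varepsilon\eta^i)$ form a chain. Thus $\nu(\F)=k$, and Theorem~\ref{thm:depth} gives $\rho_m(\F)\ge1/(139k)$.

For $i=0,\dots,k-1$, run the construction of Lemma~\ref{lem:gadget} with time scaled by $\eta^i$, and call its interval $Z_i$. Round $0$ begins at time $0$, and round $i+1$ begins at the left end of $Z_i$. Since $|Z_i|\ge2\eta^{i+1}$, all windows of later rounds lie in $Z_i$.

\emph{Bounding $\ALG$.} The intervals $Z_i$ are nested, so $Z_{k-1}$ traps every job. Hence $\ALG\le m$.

\emph{Bounding $\OPT$.} From round $i$, run $m$ jobs outside $Z_i$, one on each machine. They overlap no job of a later round. Hence $\OPT\ge km$.
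\end{proof}

The values in Theorem~\ref{thm:near} must depend on $m$. For any fixed range of lengths, Theorem~\ref{thm:delta} gives a constant ratio once $m$ is large enough.

\section{Conclusions and Discussion}

For deterministic unweighted throughput with revoking on one machine, nesting gives the right ratio up to a constant under every restriction on job types. On $m$ machines it remains the best adversary, up to a constant, for lengths in $[1,\Delta]$, for bounded slack in discrete time, and for $k$ exact lengths. For $k$ approximate lengths, a different construction is stronger by a factor of $\min\{m,k\}$.

Several questions remain. Depth alone does not determine $\rho_m(\F)$ when $m$ grows, and we do not know a parameter that does. The algorithm of Theorem~\ref{thm:depth} uses $\F$ only to choose scales for loose jobs, and it would be interesting to obtain the same guarantee without knowing $\F$. Finally, the exact ratio for $k$ lengths is $1/(k+1)$ on one machine~\cite{BHM}, while on $m$ machines we have determined only its order.

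\end{document}
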